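# Learning Forster Transforms from a Nearly Linear Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Forster transform is a linear map that makes a distribution isotropic after its points are rescaled to unit length. It is a standard preprocessing step in distribution-free learning, where it has to be estimated from data. Sample sizes nearly linear in the dimension $d$ are known for elliptical distributions, whereas the general case has been handled by uniform convergence, which cannot go below $d^2$. We show that $\tilde O(d/\varepsilon^2)$ samples suffice to learn an $\varepsilon$-approximate Forster transform of every distribution that admits one of accuracy $\varepsilon/8$. The bound does not depend on condition numbers, bit complexity or spectral gaps. For an arbitrary distribution, the same sample size yields a heavy subspace and a transform on it. A lower bound of $\Omega(d\log d/\varepsilon^2)$ shows that the rate is optimal up to logarithmic factors.

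## 1 Introduction

Radial isotropic position has become a basic tool of learning theory. Forster used it to bound the sign rank [10], and it appears in Barthe's work on the Brascamp–Lieb inequality [2]. In this position every halfspace has a margin on a noticeable part of the data. This fact underlies algorithms for active learning [14] and for learning halfspaces independently of bit complexity [8, 9]. The position is also central to robust subspace recovery [13], and statisticians know its empirical version as Tyler's M-estimator [20].

The computation of the transform for a given point set is well understood [7, 9, 13]. A learner, however, needs it to work on unseen points. How many samples does this take? For elliptical distributions, Franks and Moitra [11] showed that Tyler's estimator needs $\tilde O(d/\varepsilon^2)$ samples, and Lau and Ramachandran [16] removed the logarithms. Without assumptions on the distribution, the guarantees we know of pass through uniform convergence, as in [8], and are at least quadratic in $d$.

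We determine the distribution-free sample complexity up to logarithmic factors. We make three contributions. First, we show that an approximate Forster transform of a subquadratic sample can fail badly on the population. Second, we give an estimator that succeeds with $\tilde O(d/\varepsilon^2)$ samples, together with a nearly matching lower bound. Third, we extend the guarantee to distributions that have no Forster transform, in the subspace form used by learning algorithms.

## 2 Background: Forster Transforms and Tyler's Estimator

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The sum of the $m$ largest singular values is $\|\cdot\|_{(m)}$, which equals $\|\cdot\|_*$ if $m\ge d$. The letters $C,C_0,C_1$ denote absolute constants, and $C$ may change from line to line. We assume $d\ge2$.

For a distribution $P$ on $\mathbb R^d\setminus\{0\}$ and an invertible matrix $A$, let
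$$u_A(x)=\frac{Ax}{|Ax|},\qquad M_P(A)=d\,\mathbb E_P\big[u_A(x)u_A(x)^\top\big],\qquad \mathrm{err}_P(A)=\|M_P(A)-I\|.$$
We call $A$ an **$\varepsilon$-Forster transform** of $P$ if $\mathrm{err}_P(A)\le\varepsilon$. A sample $S$ is identified with its empirical distribution. Note that $u_{BA}=u_B\circ u_A$, and that we may normalize all points to unit length.

**Tyler's Objective.** Define
$$f_P(A)=d\,\mathbb E_P\log|Ax|-\log|\det A|,\qquad F_P(\Sigma)=d\,\mathbb E_P\frac{xx^\top}{x^\top\Sigma^{-1}x}.$$
For symmetric $Y$, the derivative of $h\mapsto f_P(e^{hY}A)$ at zero is $\langle Y,M_P(A)-I\rangle$. Tyler's estimator minimizes $f_S$. The map $F_P$ is homogeneous of degree one and monotone in the positive semidefinite order. It satisfies $M_P(A)=AF_P(\Sigma)A^\top$ for $\Sigma=(A^\top A)^{-1}$.

**Existence.** Only heavy subspaces can prevent a transform from existing. We use the following form of this classical fact (compare [1, 2, 14, 15]), proved in Appendix A.

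**Lemma 1.** *Let $Q$ be a distribution on $\mathbb R^k\setminus\{0\}$ and let $0\le a\le1\le b$. Suppose that every subspace $W$ satisfies*
$$1-Q(W)\ge a\,\frac{k-\dim W}{k},\qquad Q(W)\le b\,\frac{\dim W}{k}.$$
*Then for all $a'<a$ and $b'>b$ there is $A$ with $a'I\preceq M_Q(A)\preceq b'I$.*

In particular, if $P(W)\le\dim W/d$ for all $W$, then $P$ has $\varepsilon$-Forster transforms for every $\varepsilon>0$. This includes every distribution with a density.

## 3 Motivation: Empirical Transforms Can Overfit

For fixed $A$, the matrix Chernoff bound shows that $O(d\log d/\varepsilon^2)$ samples suffice to check whether $A$ is a good transform. This fails once $A$ is chosen from the data.

**Example 1 (Unseen atoms).** Let $n\ge Cd\log(2d)/\varepsilon^2$ and $p=1/(8n)$, and let $e_0,\dots,e_{d-1}$ be the standard basis. Let $P$ give mass $1/d$ to $e_0$ and, for each $j\ge1$, mass $1/d-p$ to $e_j$ and mass $p$ to $e_0+e_j$. Then $\inf_A\mathrm{err}_P(A)=0$. Yet with probability at least $2/3$ over a sample $S$ of size $n$, some diagonal $A$ satisfies
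$$\mathrm{err}_S(A)\le\varepsilon,\qquad \mathrm{err}_P(A)\ge \frac{d^2}{40n}.$$
This matrix sends all unseen atoms $e_0+e_j$ towards $e_0$. The calculation is in Appendix B.

**Main Obstacles.** By Example 1, no argument that covers all approximate transforms of the sample can give a subquadratic bound. One could instead run gradient descent with a fresh batch at every step, but the number of steps grows with the logarithm of the condition number of the transform, which is unbounded. The analyses of the elliptical case [11, 16] rely on an expansion property of the sample that general distributions lack.

## 4 Low-Rank Corrections

Our estimator repairs a transform by changing it in few directions. This section shows that such a repair can be computed, that its rank is controlled by the current defect, and that it leaves a smaller defect on fresh data.

Throughout the section, $S$ consists of unit vectors, $0<2\gamma\le\eta$ and $\eta+\gamma\le1/2$. For symmetric $X$, let $\Pi_+$ and $\Pi_-$ project onto its positive and negative eigenspaces, and let $r_\pm$ be their ranks.

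**Definition 2.** A symmetric matrix $X$ is an *$(\eta,\gamma)$-correction* for $S$ if $\mathrm{err}_S(e^X)\le\eta+\gamma$ and
$$\langle\Pi_+,M_S(e^X)\rangle\le(1-\eta+\gamma)r_+,\qquad \langle\Pi_-,M_S(e^X)\rangle\ge(1+\eta-\gamma)r_-.$$
It is *$r$-sparse* if $\operatorname{rank}X\le r$ and at most a $2r/d$ fraction of the points of $S$ have $|e^Xx|\notin[1/2,2]$.

The conditions on a correction are approximate optimality conditions for $f_S(e^X)+\eta\|X\|_*$. To meet them we smooth the penalty. Let $\beta=\gamma/16$, and let $\psi$ be the Huber function given by $\psi(0)=0$ and $\psi'(z)=\max\{-1,\min\{1,z/\beta\}\}$.

> **Algorithm 1: Computation of a correction**
>
> **Input:** $S,\eta,\gamma$. Set $X=0$ and $\Lambda=3d+8/\gamma$.
>
> 1. Compute $D=M_S(e^X)-I+\eta\psi'(X)$.
> 2. If $\|D\|>\gamma/2$, set $X\leftarrow\frac12\log(e^Xe^{-2D/\Lambda}e^X)$ and go to step 1.
>
> **Return:** $X$, with its eigenvalues in $[-\beta,\beta]$ replaced by zero.

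**Theorem 3.** *Suppose that $\mathrm{err}_S(B_*)\le\eta/2$ for some $B_*$ with condition number $\kappa$. Then Algorithm 1 stops after $O(d(d+\gamma^{-1})\gamma^{-2}\log(2\kappa))$ iterations and returns an $(\eta,\gamma)$-correction $X$. The condition number of $B_*e^{-X}$ is at most $13\kappa$.*

We measure the defect of a symmetric matrix $M$ at tolerance $\eta$ by
$$\Delta_\eta(M)=\min\{\|E\|_*:\ \|M-I-E\|\le\eta\}.$$

**Proposition 4.** *If $\Delta_{\eta-2\gamma}(M_S(I))\le\gamma r$, then every $(\eta,\gamma)$-correction for $S$ is $r$-sparse.*

The next result is the main technical step.

**Theorem 5.** *Fix $r\in[1,d]$, $\alpha\le1/2$ and $L\ge\log(2n)$. Let $n_0=\lceil C_0dL\rceil$ and assume $n\ge C_1dL^3/\gamma^2$. Let $S$ and $S'$ be independent i.i.d. samples, of sizes $n$ and $n-n_0$, from any distribution on the sphere. Let $X$ be a symmetric matrix that depends only on the multiset $S$. With probability at least $1-3e^{-L}$,*
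$$X\text{ is }r\text{-sparse and }\mathrm{err}_S(e^X)\le\alpha\quad\Longrightarrow\quad\Delta_{\alpha+2\gamma}\big(M_{S'}(e^X)\big)\le\gamma r/2.$$

*Sketch of the proof.* A matrix of rank $r$ has about $rd$ parameters, which is too many for a union bound. However, $e^{-2X}$ is within a constant factor of a weighted covariance of the first $n_0$ points, and only $O(rL)$ of the weights are far from one. This gives a coarse description with $O(rL)$ real parameters. The parameters are unbounded, so we count sign patterns of polynomials to bound the number of essentially different descriptions. What remains is a bounded perturbation of low rank, which is handled by contraction and the matrix Khintchine inequality. Complete proofs of the three results are in Appendix C. ∎

## 5 Learning Forster Transforms

**Problem Setting.** We observe $n$ independent points from an unknown $P$ and are given $\varepsilon,\delta\in(0,1/2]$. The sample size will satisfy
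$$n\ \ge\ C\,\frac{d}{\varepsilon^2}\,\log^3(2d)\,\log^3(n/\delta).\tag{1}$$

**The Estimator.** Set
$$T=\lfloor\log_2d\rfloor+2,\qquad L=\log(n/\delta),\qquad\gamma=\frac{\varepsilon}{40T},\qquad\eta_t=\frac\varepsilon2+5\gamma(t-1).$$
Take $T$ disjoint batches, the $t$-th of size $\lfloor n/T\rfloor-(t-1)\lceil C_0dL\rceil$, and start from $A_0=I$. At stage $t$, let $S_t$ be the image of batch $t$ under $u_{A_{t-1}}$. Run Algorithm 1 on $(S_t,\eta_t,\gamma)$ to obtain $X_t$, and put $A_t=e^{X_t}A_{t-1}$. The estimator is $\hat A=A_T$.

**Learning Rates.** By Proposition 4 and Theorem 5, the bound on the rank of $X_t$ halves at each stage. The last correction is therefore zero, so the last batch certifies a transform that was computed without it.

**Theorem 6.** *Suppose that $P$ has an $(\varepsilon/8)$-Forster transform $A_*$ and that (1) holds. Then $\mathrm{err}_P(\hat A)\le\varepsilon$ with probability at least $1-\delta$.*

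**Remark 1 (Computations).** On the same event, the estimator uses $\mathrm{poly}(n,\log\kappa)$ real arithmetic operations and evaluations of matrix functions, where $\kappa$ is the condition number of $A_*$. It does not need to know $\kappa$.

**Arbitrary Distributions.** If $P$ has a heavy subspace, one restricts to a subspace before transforming. This is the basic step of the Forster decomposition [8, 14], and it has the same sample complexity.

**Theorem 7.** *Let $P$ be any distribution on $\mathbb R^d\setminus\{0\}$ and assume (1). There is an estimator that, with probability at least $1-\delta$, returns a subspace $V\neq\{0\}$ with $P(V)\ge(1-\varepsilon)\dim V/d$ and an $\varepsilon$-Forster transform $A:V\to V$ of $P(\cdot\mid V)$.*

Let $k=\dim V$. For every unit $w\in V$, the variable $\langle w,u_A(x)\rangle^2\le1$ has conditional mean at least $1/(2k)$. Hence
$$P\Big(x\in V,\ |\langle w,u_A(x)\rangle|\ge\tfrac1{2\sqrt k}\Big)\ge\frac1{8d}.$$
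Thus $\tilde O(d)$ unlabeled points give the margin property on the population, for all halfspaces at once.

**Optimality.** The rate cannot be improved by more than logarithmic factors.

**Theorem 8.** *Let $\varepsilon\le1/16$. Suppose that an estimator returns an $\varepsilon$-Forster transform with probability at least $2/3$ for every $P$ with $\inf_A\mathrm{err}_P(A)=0$. Then*
$$n\ge\frac{d}{48\varepsilon^2}\log\Big(1+\frac49\Big\lfloor\frac d2\Big\rfloor\Big).$$

In particular, one logarithm is necessary, in contrast with the elliptical case [16]. The three theorems are proved in Appendix D.

Several ingredients have precedents. Proposition 4 rests on the fact that stretching a subspace moves mass towards it, which also drives the algorithms of [7, 9]. Approximating a reweighted covariance by a uniform subsample is in the spirit of Cohen et al. [6]. Counting sign patterns to bound the capacity of a real-parameter family follows Warren [21] and Goldberg and Jerrum [12].

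## 6 Discussion

We have shown that the distribution-free sample complexity of Forster transforms is $\tilde\Theta(d/\varepsilon^2)$, although arbitrary approximate transforms of the sample can require $\Omega(d^2)$ points. Three questions remain open. The upper bound has six logarithmic factors and the lower bound has one. The running time depends on $\log\kappa$, so it is not strongly polynomial. Finally, we do not know whether the exact, unpenalized Tyler estimator attains the same rate.

## References

1. C. Auderset, C. Mazza, E. Ruh. Angular Gaussian and Cauchy estimation. *J. Multivariate Anal.*, 2005.
2. F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.
3. R. Bhatia. *Matrix Analysis*. Springer, 1997.
4. S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.
5. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
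6. M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
7. D. Dadush, A. Ramachandran. Strongly polynomial frame scaling to high precision. *SODA*, 2024.
8. I. Diakonikolas, D. Kane, C. Tzamos. Forster decomposition and learning halfspaces with noise. *NeurIPS*, 2021.
9. I. Diakonikolas, C. Tzamos, D. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. *STOC*, 2023.
10. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.
11. C. Franks, A. Moitra. Rigorous guarantees for Tyler's M-estimator via quantum expansion. *COLT*, 2020.
12. P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*, 1995.
13. M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.
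14. M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Point location and active learning: learning hyperplanes almost optimally. *FOCS*, 2020.
15. M. Kapovich, B. Leeb, J. Millson. Convex functions on symmetric spaces, side lengths of polygons and the stability inequalities for weighted configurations at infinity. *J. Differential Geom.*, 2009.
16. L. C. Lau, A. Ramachandran. Optimal bounds for Tyler's M-estimator for elliptical distributions. Preprint, 2025.
17. A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
18. J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 2011.
19. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
20. D. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 1987.
21. H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

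# Supplementary Material

We use the following published results. The $\xi_i$ and $\xi_i'$ are independent uniform signs.

- **(F1) Matrix Chernoff [18, 19].** Let $\hat M$ be the average of $n$ positive semidefinite $d\times d$ matrices of norm at most $b$, drawn i.i.d. or uniformly without replacement, and let $M=\mathbb E\hat M$. For $0<\tau<1$, the bound $\lambda_{\min}(\hat M)\ge(1-\tau)\lambda_{\min}(M)$ fails with probability at most $de^{-\tau^2n\lambda_{\min}(M)/(2b)}$. The bound $\lambda_{\max}(\hat M)\le(1+\tau)\lambda_{\max}(M)$ fails with probability at most $de^{-\tau^2n\lambda_{\max}(M)/(3b)}$.
- **(F2) Matrix Khintchine [19].** For symmetric $A_i$, $\mathbb E\|\sum\xi_iA_i\|\le(2\log(2d)\|\sum A_i^2\|)^{1/2}$.
- **(F3) Contraction [17].** If $h:\mathbb R^2\to\mathbb R$ is $\ell$-Lipschitz, then $\mathbb E\sup\sum\xi_ih(a_i,b_i)\le\sqrt2\,\ell\,\mathbb E\sup\sum(\xi_ia_i+\xi_i'b_i)$. Both suprema run over the same set of sequences $(a_i,b_i)_i$.
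- **(F4) Convex concentration [5].** If $\Phi$ is convex and $\ell$-Lipschitz, then $\Phi(\xi)\le\mathbb E\Phi+C\ell\sqrt t$ with probability at least $1-e^{-t}$.
- **(F5) Sign patterns [12, 21].** Any $p\ge k$ polynomials of degree at most $q$ in $k\ge1$ variables realize at most $(8eqp/k)^k$ patterns in $\{-,0,+\}^p$.
- **(F6) Relative deviations [4].** Consider a class of sets of VC dimension at most $j$, where $j\ge1$, and let $L\ge\log(2n)$. With probability at least $1-e^{-2L}$, the empirical measure $\hat P$ of $n$ points satisfies $|\hat P-P|\le C\big(\sqrt{\min(P,\hat P)\,jL/n}+jL/n\big)$ on every set of the class.

## A Smoothness and Existence

**Lemma A.1.** *Let $Q$ be a distribution on the sphere of $\mathbb R^d$. Let $\varphi$ be convex, with $\varphi'$ being $\ell$-Lipschitz and $\sup\varphi'-\inf\varphi'\le w$. Put $G(A)=f_Q(A)+\sum_a\varphi(\log\sigma_a(A))$, where the $\sigma_a$ are the singular values. For symmetric $X$ and $Y$,*
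$$G(e^Ye^X)\le G(e^X)+\langle Y,M_Q(e^X)-I+\varphi'(X)\rangle+\tfrac12(2d+\ell+w)\|Y\|_F^2.$$
*Moreover, $G(OA)=G(A)$ for orthogonal $O$.*

*Proof.* The invariance is clear. The second derivative of $h\mapsto\log|e^{hY}y|$ is twice a variance of the eigenvalues of $Y$, so it lies in $[0,2\|Y\|^2]$. The determinant term is linear in $h$. This accounts for $f_Q$.

For the penalty, we may assume by continuity that $X$ has simple spectrum. The eigenvalues $e^{2z_a(h)}$ of $K(h)=e^{hY}e^{2X}e^{hY}$ can be chosen analytic in $h$, and they are distinct for all but finitely many $h\in[0,1]$. We have $K'=YK+KY$ and $K''=Y^2K+2YKY+KY^2$. In an eigenbasis of $K(h)$, the perturbation formulas for simple eigenvalues give
$$z_a'=Y_{aa},\qquad z_a''=2\sum_{b\ne a}Y_{ab}^2\coth(z_a-z_b).$$
The first derivative of $\sum_a\varphi(z_a)$ at zero is therefore $\langle Y,\varphi'(X)\rangle$. Almost everywhere, its second derivative is at most
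$$\ell\sum_aY_{aa}^2+\sum_{a\ne b}\big(\varphi'(z_a)-\varphi'(z_b)\big)\coth(z_a-z_b)Y_{ab}^2\le(\ell+w)\|Y\|_F^2,$$
because $\coth z\le1+1/z$ for $z>0$. ∎

**Proof of Lemma 1.** Choose $\varphi$ as in Lemma A.1, with $\varphi'$ increasing from $1-b'$ to $1-a'$. Fix $X\neq0$, with positive and negative parts $X_\pm\succeq0$. Let $W_t$ be the span of its eigenvectors with eigenvalue at most $t$.

As $h\to\infty$, $h^{-1}\log|e^{hX}x|$ converges boundedly to $\tau(x)=\min\{t:x\in W_t\}$. By hypothesis,
$$k\,\mathbb E\tau=k\int_0^\infty(1-Q(W_t))\,dt-k\int_{-\infty}^0Q(W_t)\,dt\ge a\operatorname{tr}X_+-b\operatorname{tr}X_-.$$
Hence
$$\lim_{h\to\infty} G(e^{hX})/h\ge(a-a')\operatorname{tr}X_++(b'-b)\operatorname{tr}X_->0.$$

The function $X\mapsto G(e^X)$ is continuous and convex along rays. By compactness of the unit sphere, it exceeds $G(I)$ outside some ball, so it attains its minimum. At a minimizer, Lemma A.1 and orthogonal invariance force $M_Q(e^X)=I-\varphi'(X)$. This matrix has spectrum in $[a',b']$. ∎

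## B Calculation for Example 1

Take $A=\operatorname{diag}(1,a_1,\dots,a_{d-1})$. Then $u_A$ fixes each $e_j$. The vector $u_A(e_0+e_j)$ tends to $e_j$ as $a_j\to\infty$ and to $e_0$ as $a_j\to0$. Sending every $a_j$ to infinity gives $\mathrm{err}_P(A)\to0$.

The expected number of sample points of the form $e_0+e_j$ is $(d-1)/8$. By Markov's inequality, at least $(d-1)/2$ of these atoms are unseen with probability at least $3/4$. By Chernoff's bound, with probability at least $11/12$ each of the $d$ groups $\{e_0\}$ and $\{e_j,e_0+e_j\}$ has empirical mass within $\varepsilon/(2d)$ of $1/d$.

On both events, send $a_j\to0$ for the unseen atoms and $a_j\to\infty$ for the others. In the limit $\mathrm{err}_S(A)\le\varepsilon/2$, while
$$M_P(A)_{00}-1\ge dp\,\frac{d-1}2\ge \frac{d^2}{32n}.$$
Any $A$ sufficiently far along this limit has the stated properties. ∎

## C Proofs on Low-Rank Corrections

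### Proof of Theorem 3

*Step 1. The algorithm stops.* Use Lemma A.1 with $Q=S$ and $\varphi=\eta\psi$, for which $2d+\ell+w\le\Lambda$. The update replaces $e^X$ by $e^{-D/\Lambda}e^X$, up to an orthogonal factor on the left. Each update therefore lowers $G$ by at least $\|D\|_F^2/(2\Lambda)\ge\gamma^2/(8\Lambda)$. Initially $G(I)=0$.

Let $\nu(A)=\sum_a|\log\sigma_a(A)|$. Log-majorization of singular values [3] gives $\nu(AB^{-1})\le\nu(A)+\nu(B)$. Scale $B_*$ to have singular values in $[1,\kappa]$, so that $\nu(B_*)\le d\log\kappa$ and $f_S(B_*)\ge-d\log\kappa$. Write $AB_*^{-1}=Oe^Y$ with $O$ orthogonal and $Y$ symmetric. Convexity of $h\mapsto f_S(e^{hY}B_*)$ gives
$$f_S(A)-f_S(B_*)\ge\langle Y,M_S(B_*)-I\rangle\ge-\tfrac\eta2\big(\nu(A)+\nu(B_*)\big).$$
Since $\psi(z)\ge|z|-\beta$, we get $G\ge-2d\log\kappa-d$ everywhere. The bound on the number of iterations follows.

*Step 2. The output is a correction.* Let $X$ be the last iterate, $X'$ the output and $M=M_S(e^X)$, so that $\|M\|\le3/2$. The matrix $B=e^{X'-X}$ has spectrum in $[e^{-\beta},e^\beta]$. Thus $M_S(e^{X'})=B\tilde MB$ for some $\tilde M$ with $e^{-2\beta}M\preceq\tilde M\preceq e^{2\beta}M$, and
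$$\|M_S(e^{X'})-M\|\le\tfrac32(e^{4\beta}-1)\le\gamma/2.$$
Hence $\|M_S(e^{X'})-I+\eta\psi'(X)\|\le\gamma$. The matrix $\psi'(X)$ has norm at most one, and it acts as $\pm1$ on the positive and negative eigenspaces of $X'$. This gives the conditions of Definition 2.

*Step 3. The condition number.* Let $\Sigma=e^{-2X}$ and $\Sigma_*=(B_*^\top B_*)^{-1}$. By assumption,
$$(1-\eta/2)\Sigma_*\preceq F_S(\Sigma_*)\preceq(1+\eta/2)\Sigma_*.$$
Since $\|D\|\le\eta/4$ and $1\pm\psi'(z)\le3e^{\pm2z}$, we also have
$$(1+\tfrac{3\eta}4)\Sigma-3\eta I\preceq F_S(\Sigma)\preceq(1-\tfrac{3\eta}4)\Sigma+3\eta\Sigma^2.\tag{2}$$
Let $t_-\Sigma_*\preceq\Sigma\preceq t_+\Sigma_*$ be the tightest such bounds, with unit vectors $v_\pm$ satisfying $\Sigma v_\pm=t_\pm\Sigma_*v_\pm$. Monotonicity and homogeneity of $F_S$ give
$$v_+^\top F_S(\Sigma)v_+\le(1+\tfrac\eta2)v_+^\top\Sigma v_+,\qquad v_-^\top F_S(\Sigma)v_-\ge(1-\tfrac\eta2)v_-^\top\Sigma v_-.$$
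With (2), the first inequality yields $v_+^\top\Sigma v_+\le12$, so $t_+\le12/\lambda_{\min}(\Sigma_*)$. The second yields
$$v_-^\top\Sigma v_-\le12|\Sigma v_-|^2\le12\,t_-\lambda_{\max}(\Sigma_*)\,v_-^\top\Sigma v_-.$$
Therefore $t_+/t_-\le144\kappa^2$. The condition number of $B_*e^{-X'}$ is at most $12e^{2\beta}\kappa\le13\kappa$. ∎

### Proof of Proposition 4

The hypothesis implies that, whenever $\|Y\|\le1$,
$$\langle Y,M_S(I)-I\rangle\le(\eta-2\gamma)\|Y\|_*+\gamma r.\tag{3}$$
Let $x\in S$ and $u=u_{e^X}(x)$. The map $e^X$ does not shorten $\Pi_+x$ and does not lengthen $(I-\Pi_+)x$, so $|\Pi_+u|\ge|\Pi_+x|$. Likewise $|\Pi_-u|\le|\Pi_-x|$. For $Y=\Pi_--\Pi_+$ we obtain
$$\langle Y,M_S(I)-I\rangle\ge\langle Y,M_S(e^X)-I\rangle\ge(\eta-\gamma)\operatorname{rank}X.$$
Comparing with (3) gives $\operatorname{rank}X\le r$.

If $|e^Xx|>2$, then $|\Pi_+u|^2\ge3/4$. If $|e^Xx|<1/2$, then $|\Pi_-x|^2\ge3/4$. Applying (3) to $\Pi_-$, the fraction $q$ of such points satisfies
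$$\tfrac34dq\le\langle\Pi_+,M_S(e^X)\rangle+\langle\Pi_-,M_S(I)\rangle\le r_++(1+\eta)r_-+\gamma r\le\tfrac32r.\qquad∎$$

### Proof of Theorem 5

Let $R=(y_1,\dots,y_{n_0})$ be the first $n_0$ points of $S$. Write $S^\circ=(x_i)_{i\le n'}$ for the rest of $S$ and $S'=(x'_i)_{i\le n'}$, where $n'=n-n_0\ge n/2$. Put
$$N=2n',\qquad m=\lceil10rn_0/d\rceil\le CrL.$$

For $J\subseteq\{1,\dots,n_0\}$, let $K_J=\frac d{n_0}\sum_{j\notin J}y_jy_j^\top$. Obtain $K_J^\flat$ from $K_J$ by replacing each eigenvalue in $[1/16,16]$ by $1$. Let $\mathcal C$ be the family of positive definite matrices of the form
$$\Sigma_{J,\theta}=K_J^\flat+\sum_{j\in J}\theta_jy_jy_j^\top,\qquad|J|\le m,\quad\theta\in\mathbb R^J.$$
This family depends only on $R$.

*Step 1. A coarse description of $X$.* Condition on the multiset $S$, and suppose that $X$ satisfies the premise of the theorem. Then $X$ is fixed and $R$ is a uniform subsample. Let $J=\{j:|e^Xy_j|\notin[1/2,2]\}$. For $C_0$ large, (F1) and the scalar Chernoff bound show that with probability at least $1-2e^{-L}$,
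$$\tfrac14I\preceq M_R(e^X)\preceq2I,\qquad|J|\le4rn_0/d.\tag{4}$$

Put $\Sigma=e^{-2X}$ and $\theta_j=d/(n_0|e^Xy_j|^2)$. The first part of (4) says that $\Sigma/4\preceq\sum_{j\le n_0}\theta_jy_jy_j^\top\preceq2\Sigma$. Outside $J$, the weight $\theta_j$ is within a factor $4$ of $d/n_0$. Hence
$$\tfrac1{16}\Sigma\preceq K_J+\sum_{j\in J}\theta_jy_jy_j^\top\preceq16\Sigma.$$
By the min–max principle, $K_J$ has at most $r_-$ eigenvalues above $16$ and at most $r_++|J|$ below $1/16$. So $\operatorname{rank}(K_J^\flat-I)\le r+|J|$. We conclude that $\Sigma_{J,\theta}\in\mathcal C$ and
$$\tfrac1{256}\Sigma\preceq\Sigma_{J,\theta}\preceq256\,\Sigma,\qquad\operatorname{rank}(\Sigma_{J,\theta}-\Sigma)\le2r+2|J|\le m.\tag{5}$$

*Step 2. Bounded perturbations of a fixed configuration.* Let $\mathcal G$ consist of the functions on the sphere
$$g(z)=\frac{z^\top Yz}{1+z^\top Hz},$$
where $Y$ and $H$ are symmetric of rank at most $m$, $\|Y\|\le256$, and $I+H$ has spectrum in $[1/256,256]$. For a configuration $\mathbf z=(z_i,z_i')_{i\le n'}$ of unit vectors, define
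$$\Omega=\sum_i(z_iz_i^\top+z_i'z_i'^\top),\qquad\omega(\mathbf z)=\|\Omega\|_{(m)}\ge1,\qquad\Phi(\mathbf z,\xi)=\sup_{g\in\mathcal G}\sum_i\xi_i\big(g(z_i')-g(z_i)\big).$$

Let $Z=\sum_i\xi_iz_iz_i^\top$, and let $\Pi$ project onto the top $\min(m,d)$ eigenvectors of $\Omega$. Split
$$Z=\Pi Z+\Pi^\perp Z\Pi+\Pi^\perp Z\Pi^\perp.$$
Each of the first two terms has expected squared Frobenius norm at most $\sum_i|\Pi z_i|^2\le\omega$. For the third, apply (F2) and $\|\Pi^\perp\Omega\Pi^\perp\|\le\omega/m$. Since $\|\cdot\|_{(m)}$ is at most both $\sqrt m\|\cdot\|_F$ and $m\|\cdot\|$,
$$\mathbb E\|Z\|_{(m)}\le2\sqrt{m\omega}+\sqrt{2m\omega\log(2d)}.$$
The same bound holds for the primed vectors.

The map $(a,b)\mapsto a/(1+b)$ is $C$-Lipschitz on the relevant rectangle. Also, $\langle Y,Z\rangle$ and $\langle H,Z\rangle$ are at most $256\|Z\|_{(m)}$. Thus (F3) gives $\mathbb E\Phi\le C\sqrt{mL\omega}$.

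Next, $g(z)^2\le Cz^\top|Y|z$ with $|Y|=(Y^2)^{1/2}$. Summing over the configuration shows that the convex function $\Phi(\mathbf z,\cdot)$ is $C\sqrt\omega$-Lipschitz. By (F4), with probability at least $1-e^{-t}$,
$$\Phi(\mathbf z,\xi)\le C\sqrt{(mL+t)\,\omega(\mathbf z)}.\tag{6}$$

*Step 3. Uniformity over $\mathcal C$.* Fix all the sample points. Let $\mathbf z(J,\theta)$ be the image of $(x_i,x_i')_i$ under $u_A$ with $A=\Sigma_{J,\theta}^{-1/2}$. Its Gram matrix has entries $p_{xx'}/\sqrt{p_{xx}p_{x'x'}}$, where $x,x'$ range over the $N$ points and
$$p_{xx'}(\theta)=x^\top\operatorname{adj}(\Sigma_{J,\theta})\,x'.$$
For fixed $J$, these entries are determined to within $N^{-6}$ by the signs of the polynomials
$$p_{xx'}\qquad\text{and}\qquad p_{xx'}^2-c^2p_{xx}p_{x'x'},\quad c\in N^{-6}\mathbb Z\cap[0,1].$$
There are at most $3N^8$ such polynomials, of degree at most $2d$, in at most $m$ variables. Apply (F5) and sum over the at most $(n_0+1)^m$ sets $J$. This partitions $\mathcal C$ into at most $e^{CmL}$ classes. Choose one representative from each.

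Two configurations $\mathbf z,\tilde{\mathbf z}$ in the same class have Gram matrices with $\|\Gamma-\tilde\Gamma\|_*\le N^{-4}$. View the configurations as $d\times N$ matrices. The Procrustes formula and the Powers–Størmer inequality give
$$\min_{O\text{ orthogonal}}\|\mathbf z-O\tilde{\mathbf z}\|_F^2=2N-2\|\Gamma^{1/2}\tilde\Gamma^{1/2}\|_*\le\|\Gamma^{1/2}-\tilde\Gamma^{1/2}\|_F^2\le\|\Gamma-\tilde\Gamma\|_*\le N^{-4}.$$
Both $\Phi$ and $\omega$ are invariant under orthogonal maps, and the functions in $\mathcal G$ are $C$-Lipschitz. So $\Phi$ and $\omega$ vary by at most $C/N$ within a class.

Apply (6) to the representatives with $t=CmL$, and use $\omega\ge1$. With probability at least $1-e^{-L}$ over $\xi$,
$$\Phi(\mathbf z(J,\theta),\xi)\le C\sqrt{mL\,\omega(\mathbf z(J,\theta))}\qquad\text{for all }\Sigma_{J,\theta}\in\mathcal C.\tag{7}$$
Given $R$, exchanging $x_i$ and $x_i'$ preserves the law of the data, the family $\mathcal C$ and the values of $\omega$. Therefore (7) also holds for $\xi=(1,\dots,1)$, with probability at least $1-e^{-L}$ over the data.

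*Step 4. Conclusion.* Assume (4), and assume (7) with all signs positive. All matrices $M$ in this step are evaluated at $e^X$. Since $M_{S^\circ}-M_S=\frac{n_0}{n'}(M_S-M_R)$, we have
$$\|M_{S^\circ}-I\|\le\alpha+2n_0/n'\le\alpha+\gamma\le1.$$

Let $E=M_{S'}-M_{S^\circ}$ and $s=n'/d$. Take $(J,\theta)$ from Step 1, and put $\mathbf z=\mathbf z(J,\theta)$ and $B=e^X\Sigma_{J,\theta}^{1/2}$. Then $u_{e^X}(x_i)=u_B(z_i)$, and likewise for the primed points. By (5), $B^\top B-I$ has rank at most $m$, and $B$ has singular values in $[1/16,16]$.

It follows that $z\mapsto u_B(z)^\top Y_0\,u_B(z)$ belongs to $\mathcal G$ whenever $Y_0$ is symmetric, $\|Y_0\|\le1$ and $\operatorname{rank}Y_0\le m$. Maximizing over $Y_0$ in (7) gives
$$s\|E\|_{(m)}\le C\sqrt{mL\,\omega(\mathbf z)}.$$
The bounds on the singular values of $B$ also give
$$\omega(\mathbf z)\le Cs\|M_{S^\circ}+M_{S'}\|_{(m)}\le Cs\big(4m+\|E\|_{(m)}\big).$$
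We solve the resulting quadratic inequality, using $L\le s$. For $C_1$ large,
$$\|E\|_{(m)}\le Cm\sqrt{L/s}\le Cr\sqrt{L^3/s}\le\gamma r/2.$$

The $m$ eigenvalues of $E$ that are largest in absolute value thus form a part of nuclear norm at most $\gamma r/2$. The remaining part has operator norm at most $\gamma r/(2m)\le\gamma$. Hence $\Delta_{\alpha+2\gamma}(M_{S'})\le\gamma r/2$. ∎

## D Proofs on Learning Forster Transforms

### Proof of Theorem 6

By (1), every batch has size at least $n/(2T)\ge C_1dL^3/\gamma^2$. Also $2\gamma\le\eta_t$ and $\eta_t+\gamma\le5\varepsilon/8$.

Let $A$ be independent of a batch $S$, and put $M=M_P(A)$. Apply (F1) to the matrices $(M+I)^{-1/2}(d\,u_Au_A^\top+I)(M+I)^{-1/2}$, which have mean $I$ and norm at most $d+1$. With probability at least $1-e^{-L}$,
$$-\tfrac\varepsilon{32}(M+I)\preceq M_S(A)-M\preceq\tfrac\varepsilon{32}(M+I).\tag{8}$$
For $A=A_*$, this shows that $A_*$ has error at most $\varepsilon/4\le\eta_t/2$ on every batch. Theorem 3 then applies at stage $t$ with $B_*=A_*A_{t-1}^{-1}$. So every stage returns a correction, and the condition number of $A_*A_t^{-1}$ is at most $13^t\kappa$. This also proves Remark 1.

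Let $r_t=2^{1-t}d$. We show by induction that $X_t$ is $r_t$-sparse. For $t=1$ this is automatic. For $t<T$ we have $r_t\ge1$. Condition on the batches before $t$, and apply Theorem 5 with $\alpha=\eta_t+\gamma$ to the images of batches $t$ and $t+1$ under $u_{A_{t-1}}$. (For this application, set $X_t=0$ if Algorithm 1 does not stop.) Outside an event of probability $3e^{-L}$,
$$\Delta_{\eta_t+3\gamma}\big(M_{S_{t+1}}(I)\big)\le\gamma r_{t+1}.$$
Since $\eta_t+3\gamma=\eta_{t+1}-2\gamma$, Proposition 4 shows that $X_{t+1}$ is $r_{t+1}$-sparse.

Finally $r_T<1$, so $X_T=0$. Thus $\hat A=A_{T-1}$ has error at most $5\varepsilon/8$ on batch $T$. Apply (8) to $A_{T-1}$, which is independent of that batch. It gives first $\|M_P(\hat A)\|\le2$, and then
$$\mathrm{err}_P(\hat A)\le\tfrac{5}{8}\varepsilon+\tfrac{3}{32}\varepsilon\le\varepsilon.$$
The total failure probability is at most $5Te^{-L}\le\delta$. ∎

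### Proof of Theorem 7

Keep $T$ and $L$, and now let $\gamma=\varepsilon/(100T)$. Split half of the sample into $T+1$ batches, with empirical measures $\hat P_0,\dots,\hat P_T$. Each has size at least $CdL/\gamma^2$.

*Step 1. The estimator of $V$.* Let $V_0$ maximize $\hat P_0(W)/\dim W$ over nonzero subspaces, and let $\rho\ge1/d$ be the maximum. Put $\lambda_t=\rho(1-2\gamma(t+1))$. For $t<T$, choose
$$V_{t+1}\in\operatorname*{argmax}_{W\subseteq V_t}\ \big\{\hat P_{t+1}(W)-(\lambda_t-\gamma\rho)\dim W\big\},$$
and set $V=V_T$. These problems reduce to submodular minimization over subsets of the batch.

Subspaces of dimension $j$ have VC dimension at most $j$, since a shattered set is linearly independent and lies in one of them. Applying (F6) for each $j\le d$ gives
$$P(W)\le(1+\gamma)\rho\dim W\ \text{ for all }W,\qquad P(V_0)\ge(1-\gamma)\rho\dim V_0.\tag{9}$$

*Step 2. Population counterparts.* Let $U_t$ maximize $P(W)-\lambda_t\dim W$ over $W\subseteq V_t$. A maximizer exists because $W\mapsto P(W)$ is upper semicontinuous on each Grassmannian. By (9), $U_0\ne\{0\}$. Put $q_t=\dim V_t-\dim U_t$. Optimality gives
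$$P(U_t\setminus W)\ge\lambda_t(\dim U_t-\dim W)\ \text{ for }W\subseteq U_t,\qquad P(V_t\setminus U_t)\le\lambda_tq_t.\tag{10}$$

Condition on batches $0,\dots,t$. Apply Lemma 1 to $P(\cdot\mid U_t)$ with $a=\lambda_t\dim U_t/P(U_t)$ and $b=\dim U_t$. It gives a map $A$ on $U_t$ with
$$\mathbb E\big[\mathbf 1_{U_t}u_Au_A^\top\big]\succeq(\lambda_t-\gamma\rho/4)I.$$
By (F1), outside probability $e^{-L}$, the same average under $\hat P_{t+1}$ has smallest eigenvalue greater than $\lambda_t-\gamma\rho$. Taking its trace on the orthogonal complement of $AW$ in $U_t$ yields
$$\hat P_{t+1}(U_t\setminus W)>(\lambda_t-\gamma\rho)(\dim U_t-\dim W)\qquad\text{for }W\subsetneq U_t.\tag{11}$$

For any measure $\mu$, the function $h(W)=\mu(W)-\lambda\dim W$ satisfies
$$h(W+U)-h(W)\ge h(U)-h(U\cap W).$$
With (11), this forces $U_t\subseteq V_{t+1}$. With (10) and $\lambda_{t+1}<\lambda_t$, it then forces $U_t\subseteq U_{t+1}$.

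*Step 3. The codimension halves.* If $q_t=0$, these inclusions give $q_{t+1}=0$. Otherwise, consider the sets $W\setminus U_t$ with $U_t\subseteq W\subseteq V_t$. They have VC dimension at most $q_t$, and mass at most $\rho q_t$ by (10). By (F6), $|\hat P_{t+1}-P|\le\gamma\rho q_t/4$ on all of them.

The set $V_{t+1}\setminus U_{t+1}$ is the difference of two nested sets of this class. Optimality of $V_{t+1}$ and (10) give
$$(\lambda_t-\gamma\rho)q_{t+1}\le\hat P_{t+1}(V_{t+1}\setminus U_{t+1})\le\lambda_{t+1}q_{t+1}+\gamma\rho q_t/2.$$
Since $\lambda_{t+1}=\lambda_t-2\gamma\rho$, we get $q_{t+1}\le q_t/2$. Hence $q_T=0$ and $V=U_T\supseteq U_0\ne\{0\}$.

*Step 4. The transform.* Let $k=\dim V$. By (10), $P(V)\ge\lambda_Tk\ge(1-\varepsilon)k/d$. By (9) and (10), $P(\cdot\mid V)$ satisfies the hypothesis of Lemma 1 with
$$a=\frac{\lambda_T}{(1+\gamma)\rho}\ge1-\frac{\varepsilon}{25},\qquad b=\frac1a.$$
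It therefore has an $(\varepsilon/8)$-Forster transform.

Outside probability $e^{-L}$, at least $nk/(8d)$ points of the unused half of the sample lie in $V$. Apply Theorem 6 to them, in dimension $k$ and with failure probability $\delta/2$. (For $k=1$ the identity is an exact transform.) With a large enough constant in (1), this sample is sufficient, and the other failure probabilities sum to at most $CTe^{-L}\le\delta/2$. ∎

### Proof of Theorem 8

Take $k=\lfloor d/2\rfloor$ mutually orthogonal planes. In plane $j$, place three unit vectors $a_j,b_j,c_j$ at angles of $120^\circ$, each with mass $2/(3d)$. If $d$ is odd, give mass $1/d$ to a unit vector orthogonal to all the planes. Call this distribution $P_0$.

Obtain $P_j$ from $P_0$ by moving mass $4\varepsilon/d$ from $b_j$ to $a_j$. Every atom in a plane carries less than half the mass of that plane. Applying Lemma 1 in each plane shows that $\inf_A\mathrm{err}_{P_j}(A)=0$ for $j=0,\dots,k$.

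Suppose that $\mathrm{err}_{P_0}(A)\le\varepsilon$. For $j\ge1$, let $\vartheta$ be the angle between $u=u_A(a_j)$ and $v=u_A(b_j)$. From $\frac23(uu^\top+vv^\top)\preceq(1+\varepsilon)I$ we get $|\cos\vartheta|\le\frac12+\frac32\varepsilon<0.6$. Hence
$$\|M_{P_j}(A)-M_{P_0}(A)\|=4\varepsilon\|uu^\top-vv^\top\|=4\varepsilon|\sin\vartheta|>3\varepsilon,$$
and so $\mathrm{err}_{P_j}(A)>\varepsilon$.

The event $\{\mathrm{err}_{P_0}(\hat A)\le\varepsilon\}$ therefore has probability at least $2/3$ under $P_0^{\otimes n}$ and at most $1/3$ under $\bar P=\frac1k\sum_{j\ge1}P_j^{\otimes n}$. This implies $\chi^2(\bar P\,\|\,P_0^{\otimes n})\ge4/9$.

The functions $dP_j/dP_0-1$ have disjoint supports, and each has squared $L^2(P_0)$ norm $48\varepsilon^2/d$. Thus
$$\frac49\le\chi^2(\bar P\,\|\,P_0^{\otimes n})=\frac{(1+48\varepsilon^2/d)^n-1}{k}\le\frac{e^{48n\varepsilon^2/d}-1}{k},$$
which rearranges to the claim. ∎
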